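# Sparse HP Filter: How Much Can the Ridge Penalty Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse HP filter of Lee, Liao, Seo and Shin restricts the Hodrick–Prescott (HP) filter with penalty $\lambda$ to trends with at most $\kappa$ kinks. We determine how accurate it can be with $T$ observations and i.i.d. Gaussian errors. Over trends whose slope has bounded total variation, we prove matching upper and lower bounds on its worst-case mean squared error for every nonrandom $(\kappa,\lambda)$. The minimax rate $T^{-4/5}$ is attained if and only if $T^{1/5}\lesssim\kappa\lesssim T^{11/15}$ and $\lambda\asymp\kappa T^{11/5}$. For each fixed non-affine $C^2$ trend and $\lambda=T^a$ with $0\le a<12/5$, the error at the best $\kappa$, chosen with hindsight, is asymptotic to an explicit constant times $\{(1-5a/12)\log T/T\}^{4/5}$. In that range, no rule for choosing $\kappa$ matches a well-tuned $\ell_1$ trend filter. We study the filter as defined, without the auxiliary bounds used to compute it.

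## 1 Introduction

Lee, Liao, Seo and Shin (2021, henceforth LLSS) introduced the sparse HP filter to date changes in the COVID-19 contact rate. It has two tuning parameters: a cap $\kappa$ on the number of kinks and a ridge penalty $\lambda$ on their sizes. LLSS use the ridge as a mild safeguard against noise and select $\lambda$ between 1 and 32. For piecewise linear trends, they obtain risk consistency under a condition that implies $\lambda\kappa=o(T)$. They give no rate, and they close by asking for theory that separates their method from the $\ell_1$ trend filter of Kim et al. (2009).

The $\ell_1$ filter is better understood. Suitably tuned, it attains the minimax rate $T^{-4/5}$ when the slope of the trend has bounded variation. See Mammen and van de Geer (1997), Donoho and Johnstone (1998), Tibshirani (2014) and Guntuboyina et al. (2020, Theorem 2.1 and Remark 2.2).

For $\ell_0$ methods, the usual upper bounds carry a logarithm (Boysen et al., 2009; Chatterjee and Goswami, 2021). The closest work is Shen, Han and Han (2022), whose oracle inequality yields the upper bound $(\log T/T)^{4/5}$ at $\lambda=0$. Their lower bounds are minimax bounds over spline classes, and do not say whether the logarithm is incurred on a smooth trend. Mazumder, Radchenko and Dedieu (2023) study subset selection with a ridge in linear regression. We know of no published matching bounds for the sparse HP filter with $\lambda>0$.

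Our aim is to find out exactly what the ridge contributes. We obtain two results under i.i.d. Gaussian errors.

The first is the order of the worst-case risk over the bounded-variation class for every $(\kappa,\lambda)$. The filter can be rate optimal, with no logarithm. However, this requires $\lambda\gtrsim T^{12/5}$, far outside the range that LLSS consider.

The second is the exact asymptotic loss on each fixed non-affine $C^2$ trend when $\lambda=T^a$ and $0\le a<12/5$. Here the logarithm is unavoidable, even for an oracle that picks $\kappa$ after seeing both the data and the truth. The ridge multiplies the best loss by $(1-5a/12)^{4/5}$, so a bounded $\lambda$ gains nothing to first order. We also find the loss when $\kappa$ is any fixed multiple of its best value $\kappa_*$. As $\kappa$ rises from $\kappa_*$ to $3\kappa_*$, the number of long segments stays at $(1+o_p(1))\kappa_*$, and the additional kinks are spent on noise.

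Several ingredients are borrowed. We use Alpert's (1993) multiwavelets, the stopping argument of Calderón and Zygmund (1952), and the optimal knot density of McClure (1975) and Barrow and Smith (1978). That three kinks suffice to fit a noise spike is central to Shen, Han and Han (2022), and our overfitting bounds are in the spirit of Birgé and Massart (2007). That sparsity and a ridge together act like an $\ell_1$ penalty is familiar from Argyriou, Foygel and Srebro (2012) and Savarese et al. (2019). The main new step is a count of kink configurations that is sharp to first order (Appendix B).

Section 2 states the model, and Section 3 defines the filter. Section 4 examines the noise and the trend separately. Section 5 contains the main results, Section 6 concludes, and the appendices hold three longer proofs. We caution that the results concern large $T$. They do not assess the empirical findings of LLSS, where $T$ is about 100 or less.

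## 2 A Model of the Trend

We observe $y=f^*+u\in\mathbb R^T$. Write $(Df)_t=f_{t-1}-2f_t+f_{t+1}$ for $2\le t\le T-1$. A *kink* of $f$ is a date with $(Df)_t\ne0$. The kinks and the dates $1$ and $T$ are the *nodes* of $f$, and consecutive nodes bound a *segment*.

**Assumption 1 (Errors).** $u\sim N(0,\sigma^2I_T)$ for a fixed $\sigma>0$.

This is a special case of the error structure in LLSS. Each main result also uses one of the following conditions.

**Assumption 2 (Slope of Bounded Variation).** For a fixed $V>0$, $f^*\in\mathcal F_T(V):=\{f:\|Df\|_1\le V/T\}$.

**Assumption 3 (Smooth Trend).** $f_t^*=F(t/T)$ for a fixed $F\in C^2[0,1]$ that is not affine.

Assumption 2 covers the trends of LLSS with a bounded number of kinks and bounded slopes. It also follows from Assumption 3, with $V=\max|F''|$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $q:=\log T$, and $T$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ do not depend on $T$, $\kappa$ or $\lambda$. We abbreviate "with probability approaching one" as w.p.a.1.

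## 3 Filtering the Trend

### 3.1 The Sparse HP Filter

Let $\mathcal S_k:=\{f:\|Df\|_0\le k\}$. For $1\le\kappa\le T-2$ and $\lambda\ge0$, the filter is any measurable choice of
$$\widehat f\in\arg\min_{f\in\mathcal S_\kappa}\ \|y-f\|^2+\lambda\|Df\|^2 .$$
This is program (3.5) of LLSS. We do not impose the data-dependent bounds on $f$ and $Df$ that they add in their mixed integer formulation.

The loss is $R(\kappa,\lambda):=T^{-1}\|\widehat f-f^*\|^2$, which equals their excess risk when $f^*$ is feasible. The filter is scale equivariant, so **we set $\sigma=1$ in all lemmas and proofs**.

Define
$$\|h\|_\lambda^2:=\|h\|^2+\lambda\|Dh\|^2,\qquad A(f):=\|f-f^*\|^2+\lambda\|Df\|^2,$$
$$G(f):=2\langle u,f-f^*\rangle-A(f),\qquad Z(k,\lambda):=\max\{\langle u,h\rangle:h\in\mathcal S_k,\ \|h\|_\lambda\le1\}.$$
The filter maximizes $G$ over $\mathcal S_\kappa$. For $g\in\mathcal S_\kappa$, it follows that $A(\widehat f)-A(g)\le2Z(2\kappa,\lambda)\|\widehat f-g\|_\lambda$. Since $\|\widehat f-g\|_\lambda\le A(\widehat f)^{1/2}+A(g)^{1/2}$, we obtain
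$$A(\widehat f)^{1/2}\le A(g)^{1/2}+2Z(2\kappa,\lambda).\tag{3.1}$$

### 3.2 Elementary Bounds

Let $I$ be a set of $n$ consecutive dates, and let $P_I$ project onto the vectors that are affine on $I$ and zero elsewhere. Put $\delta_I(h):=\|h1_I-P_Ih\|$, and let $|Dh|(I)$ be the sum of $|(Dh)_t|$ over the interior of $I$. Subtracting the line through the first two values of $h$ shows that
$$\delta_I(h)\le n^{3/2}|Dh|(I).\tag{3.2}$$
Conversely, if $Dh$ has constant sign and $|Dh|\ge\alpha$ on the interior of $I$, then
$$\delta_I(h)^2\ge\alpha^2(n-2)_+^5/720.\tag{3.3}$$
To see this, take $n\ge3$ and let $\chi$ be the residual of $t^2/2$ after affine regression on $I$. Then $\|\chi\|^2=n(n^2-1)(n^2-4)/720$. A convex function minus its chord through the two roots of $\chi$ has the sign of $\chi$. Applying this to $\pm h-\alpha t^2/2$ gives $|\langle h,\chi\rangle|\ge\alpha\|\chi\|^2$, and (3.3) follows.

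For orthogonal projections $P_1,\dots,P_J$ of rank at most $p$, Gaussian concentration gives
$$\mathbb P\Big(\max_i\|P_iu\|>\sqrt p+\sqrt{2\log J+2x}\Big)\le e^{-x}.\tag{3.4}$$

Finally, for $0\le j\le\lceil\log_2T\rceil$, divide the sample into consecutive *blocks* of length $2^j$, the last possibly shorter. Let $\Pi_j$ project onto the vectors that are affine on each block, so that $\Pi_0$ is the identity. Then $\Pi_{j-1}-\Pi_j=\sum_IQ_I$, where the sum is over the blocks of level $j$. The $Q_I$ are mutually orthogonal projections of rank at most two, and by (3.2),
$$\|Q_Ih\|\le2^{3j/2}|Dh|(I).\tag{3.5}$$
By (3.4), w.p.a.1 we have $\|Q_Iu\|\lesssim\sqrt q$ for all blocks. On this event, for every $h$, every $j$ and every union $U$ of level-$j$ blocks,
$$|\langle u,(\Pi_0-\Pi_j)(h1_U)\rangle|\lesssim\sqrt q\,2^{3j/2}\|Dh\|_1.\tag{3.6}$$

## 4 A First Look at the Noise and the Trend

Put $w:=(1+\lambda)^{1/3}$. This is roughly the narrowest spike that three kinks can form before the penalty dominates. Define
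$$v(k,\lambda):=k\log\Big\{1+\Big(\frac{T}{kw}\Big)^{3/4}\Big\},\qquad d(k,\lambda):=\min\Big\{T,\ \max\big\{(\lambda/k)^{1/3},\lambda^{1/4}\big\}\Big\}.$$
We will see that $v$ measures how much noise the filter absorbs, and $d$ is the width of the trend features that it erases.

Three properties of $v$ are immediate.

- It increases in $k$, whereas $v/k$ decreases.
- Dividing $1+\lambda$ by $c\ge1$ multiplies it by a factor in $[1,c^{1/4}]$.
- It is at most $\{kT^3/(1+\lambda)\}^{1/4}$, and is of that order when $kw\gtrsim T$.

**Lemma 4.1.** *Let Assumption 1 hold. For $1\le k\le2T$ and $\lambda\ge0$, we have $\mathbb EZ(k,\lambda)^2\lesssim1+v(k,\lambda)$. Moreover, w.p.a.1, $Z(k,\lambda)^2\asymp v(k,\lambda)$ simultaneously for all such pairs with $v(k,\lambda)\ge q^2$.*

The proof is in Appendix A. We turn to the trend. A large kink is costly under a ridge, but its cost falls when it is spread over neighboring dates.

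**Lemma 4.2.** *Let Assumption 2 hold. For $1\le k\le T-2$ and $\lambda\ge0$, there is $g\in\mathcal S_k$ with $A(g)\lesssim T/k^4+d(k,\lambda)^3/T^2$.*

*Proof of Lemma 4.2.* If $k<4$ or $d=T$, an affine $g$ suffices by (3.2). Otherwise let $p=\lfloor k/4\rfloor$. Take as nodes $1$, $T$, the multiples of $\lceil T/p\rceil$, and the dates at which the cumulative sum of $|Df^*|$ first reaches $iV/(Tp)$, for $i=1,\dots,p$.

Let $g_0$ interpolate $f^*$ linearly at these nodes. Each gap has length at most $2T/p$, and $|Df^*|$ sums to at most $V/(Tp)$ over its interior. Hence $g_0$ has at most $k/2$ kinks and $\|g_0-f^*\|^2\le4V^2T/p^4$. Its slopes are averages of those of $f^*$, so $\theta:=Dg_0$ satisfies $\|\theta\|_1\le V/T$. If $\lambda=0$, we are done.

For $\lambda>0$, put $m=\min\{k/2,\lambda^{1/4}\}$ and $\eta=V/(Tm)$. Bisect $\{2,\dots,T-1\}$ recursively, and select the maximal intervals $I$ on which the average of $|\theta|$ exceeds $\eta$. The initial interval is not selected, so these averages are at most $3\eta$. The selected intervals contain at most $m$ dates in total, and $|\theta|\le\eta$ elsewhere.

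Form $\theta'$ by replacing $\theta$ with $P_I\theta$ on each selected $I$. The entries of the matrix $P_I$ are at most $4/|I|$ in absolute value. Therefore
$$\|\theta'\|_0\le k,\qquad\|\theta'\|_\infty\le12\eta,\qquad\|\theta'\|_1\le4V/T.$$
Set $g_t=g_{0,t}+\sum_s(t-s)_+(\theta'_s-\theta_s)$, so that $Dg=\theta'$. On each selected interval, $\theta'-\theta$ is orthogonal to affine functions. Thus $g-g_0$ vanishes off these intervals and is bounded by $5mV/T$ on them. We conclude that
$$\|g-g_0\|^2+\lambda\|Dg\|^2\lesssim(m^3+\lambda/m)/T^2\lesssim d^3/T^2.\qquad\square$$

The next lemma shows that the filter does absorb this much noise whenever half of its kinks are enough for the trend.

**Lemma 4.3.** *Let Assumption 1 hold. There is $c_0>0$ such that the following holds w.p.a.1, simultaneously for all $f^*$ and all $(\kappa,\lambda)$ with $v:=v(\kappa,\lambda)\ge q^3$. If some $g\in\mathcal S_{\lfloor\kappa/2\rfloor}$ has $A(g)\le c_0v$, then $\|\widehat f-f^*\|^2\ge c_0v$.*

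*Proof of Lemma 4.3.* Let $\alpha=A(g)^{1/2}$, $Z_1=Z(\lfloor\kappa/2\rfloor,\lambda)$ and $Z_2=Z(2\kappa,\varepsilon^2\lambda)$, where $\varepsilon\in(0,1)$. For every $h$, the Cauchy–Schwarz inequality gives
$$\big|G(g+h)-G(g)-2\langle u,h\rangle+\|h\|_\lambda^2\big|\le2\alpha\|h\|_\lambda .$$
Taking $h$ to be $Z_1$ times a maximizer in the definition of $Z_1$ yields $G(\widehat f)-G(g)\ge Z_1^2-2\alpha Z_1$. Now take $h=\widehat f-g$. Using $2\alpha x\le x^2/2+2\alpha^2$ twice, we find
$$2\langle u,h\rangle-\tfrac12\|h\|_\lambda^2\ge\tfrac12Z_1^2-4\alpha^2.$$
On the other hand, $\langle u,h\rangle\le Z_2(\|h\|+\varepsilon\|h\|_\lambda)$. Hence
$$2Z_2\|h\|\ge\tfrac12Z_1^2-2\varepsilon^2Z_2^2-4\alpha^2.$$
On the event in Lemma 4.1, $Z_1^2\ge cv$ and $Z_2^2\le C\varepsilon^{-1/2}v$ for universal $c,C>0$. Fix $\varepsilon$ with $2C\varepsilon^{3/2}\le c/8$. For every $c_0\le c/32$, we then have $\|h\|\ge c'\sqrt v$, where $c'>0$ does not depend on $c_0$. Since $\|\widehat f-f^*\|\ge\|h\|-\alpha$, a small enough $c_0$ works. $\square$

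## 5 Theory

### 5.1 Worst-Case Risk of the Sparse HP Filter

**Proposition 5.1.** *Let Assumption 1 hold and fix $V>0$. For all large $T$, uniformly over nonrandom $1\le\kappa\le T-2$ and $\lambda\ge0$,*
$$\sup_{f^*\in\mathcal F_T(V)}\mathbb ER(\kappa,\lambda)\ \asymp\ \frac1{\kappa^4}+\Big\{\frac{d(\kappa,\lambda)}T\Big\}^3+\frac{v(\kappa,\lambda)}T.\tag{5.1}$$
*Along a sequence of tuning parameters, this risk is $O(T^{-4/5})$ if and only if*
$$T^{1/5}\lesssim\kappa\lesssim T^{11/15}\qquad\text{and}\qquad\lambda\asymp\kappa\,T^{11/5}.\tag{5.2}$$

Neither parent of the sparse HP filter is rate optimal. At $\lambda=0$, the minimum of (5.1) is of order $(\log T/T)^{4/5}$. At $\kappa=T-2$, which is the ordinary HP filter, it is of order $T^{-3/4}$. The combination does better because $\lambda\|Df\|^2\ge(\lambda/\kappa)\|Df\|_1^2$ on $\mathcal S_\kappa$, so that the ridge controls the total variation of the slope.

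*Proof of Proposition 5.1.* Write $\Sigma=T/\kappa^4+d^3/T^2+v$. We first check that $\Sigma\gtrsim T^{1/5}$. If $\kappa\le T^{1/5}$, the first term suffices, and if $\lambda\ge\kappa T^{11/5}$, the second does. Otherwise $v\gtrsim\min[\kappa,\{\kappa T^3/(1+\lambda)\}^{1/4}]\gtrsim T^{1/5}$.

The upper bound now follows from (3.1) and Lemmas 4.1 and 4.2. For the lower bound, let $C_1\ge1$ be a constant chosen below. There are three cases.

*Case 1: $T/\kappa^4\ge\Sigma/3$.* Then $\kappa\lesssim T^{1/5}$. Take $f_t^*=Vt^2/(2T^2)$. By (3.3) and Jensen's inequality, every $f\in\mathcal S_\kappa$ satisfies
$$\|f-f^*\|^2\ge\frac{V^2(\kappa+1)}{720\,T^4}\Big(\frac T{\kappa+1}-2\Big)^5\gtrsim\frac T{\kappa^4}.$$

*Case 2: $v\ge\Sigma/(12C_1)$.* Apply Lemma 4.3 with $f^*=g=0$.

*Case 3: neither holds.* Then $d^3/T^2\ge\Sigma/3\ge C_1(1+v)$. Let $n=\lfloor d/16\rfloor$, $I=\{1,\dots,n\}$ and $\mu=Vn^{3/2}/T$, and take
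$$f_t^*=V(n-t)_+^2/(2nT).$$
Then $f^*\in\mathcal F_T(V)$ and $\|f^*\|\le\mu/2$. Since $n\to\infty$, (3.3) gives $\delta_I(f^*)\ge\mu/30$.

Choose $C_1$ so large that, by Lemma 4.1 and Markov's inequality, $2Z(2\kappa,\lambda)\le\mu/2$ with probability at least $1/2$. On this event, (3.1) with $g=0$ gives $\lambda\|D\widehat f\|^2\le\mu^2$. The definition of $d$ implies $d^3\min\{\kappa,d\}\le\lambda$. Hence (3.2) and Cauchy–Schwarz yield
$$\delta_I(\widehat f)\le\big(n^3\min\{\kappa,n\}/\lambda\big)^{1/2}\mu\le\mu/64.$$
It follows that $\|\widehat f-f^*\|\ge\mu/30-\mu/64$. As $\mu^2\asymp d^3/T^2$, this proves (5.1).

Substitution shows that (5.2) implies $\Sigma\lesssim T^{1/5}$. Conversely, suppose that $\Sigma\lesssim T^{1/5}$. The first two terms force $\kappa\gtrsim T^{1/5}$, $\lambda\lesssim\kappa T^{11/5}$ and $\lambda\lesssim T^{44/15}$. Then $v/\kappa$ is bounded, so $v\asymp\{\kappa T^3/(1+\lambda)\}^{1/4}$. This forces $\lambda\gtrsim\kappa T^{11/5}$, and (5.2) follows. $\square$

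### 5.2 Exact Loss on a Smooth Trend

A worst-case bound leaves open whether a small ridge does well on ordinary trends, or with a data-driven $\kappa$. We now settle this for smooth trends. Define
$$B:=\frac1{720}\Big(\int_0^1|F''|^{2/5}\Big)^5,\qquad L:=\log\frac{T^{4/5}}w,\qquad\kappa_*:=\Big(\frac{4BT}{\sigma^2L}\Big)^{1/5},$$
$$R_*(\lambda):=\frac B{\kappa_*^4}=B^{1/5}\Big(\frac{\sigma^2L}{4T}\Big)^{4/5}.$$
Let $s$ be the largest power of two not exceeding $T^{4/5}/q$. Call a segment *long* if its length exceeds $s$, and *short* otherwise. Let $K(f)$ be the number of long segments of $f$. Finally, put
$$\gamma(x):=\min\{x,\max\{1,x/3\}\},\qquad H(x):=\begin{cases}x^{-4},&0<x\le1,\\4x-3,&1\le x\le3,\\81x^{-4}+8x/3,&x\ge3.\end{cases}$$

**Proposition 5.2.** *Let Assumptions 1 and 3 hold, and fix $0<\bar a<12/5$. The following statements hold uniformly over $0\le\lambda\le T^{\bar a}$.*

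*(i) Uniformly over those $\kappa$ for which $x:=\kappa/\kappa_*$ lies in a fixed compact subset of $(0,\infty)$,*
$$\frac{R(\kappa,\lambda)}{R_*(\lambda)}-H(x)\to_p0,\qquad\frac{K(\widehat f)}{\kappa_*}-\gamma(x)\to_p0.$$

*(ii) $\displaystyle\min_{1\le\kappa\le T-2}R(\kappa,\lambda)\big/R_*(\lambda)\to_p1$.*

Uniformity means that the supremum of the error over the tuning parameters tends to zero in probability. Thus (ii) bounds the loss of every data-driven choice with $\lambda\le T^{\bar a}$, including cross-validation. For $\lambda=T^a$ with $0\le a<12/5$, it reads
$$\min_\kappa R(\kappa,\lambda)=\{1+o_p(1)\}\,\frac{\int_0^1|F''|^{2/5}}{720^{1/5}}\,\Big\{\Big(1-\frac{5a}{12}\Big)\frac{\sigma^2\log T}{5T}\Big\}^{4/5}.$$
A well-tuned $\ell_1$ filter has loss $O_p(T^{-4/5})$ on the same trend. The proposition therefore separates the two methods by risk.

The restriction $\lambda\kappa=o(T)$ of LLSS allows at most $a=4/5$ when $\kappa\asymp\kappa_*$. The ridge then improves the loss by a factor no better than $(2/3)^{4/5}\approx0.72$. By comparison, choosing $\kappa$ twice too large multiplies the loss by $H(2)=5$.

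The shape of $H$ has a simple explanation. Fitting a well-placed spike of width about $w$ lowers the criterion by about $2\sigma^2L$. A spike costs two kinks when it shares a node with the fitted trend, and three otherwise. At $\kappa_*$, the gain $4BT/\kappa^5$ from refining the trend has fallen to $\sigma^2L$, the gain per kink from spikes. Spikes then take over until every node carries one, at $3\kappa_*$.

Two lemmas make this precise. Call $(\kappa,\lambda)$ *admissible* if it lies in the range of part (i). Put
$$N:=T^{1/5},\qquad E:=TR_*(\lambda)=\kappa_*L/4\asymp Nq^{4/5}.$$
Admissible $\kappa$ are of order $Nq^{-1/5}$. Given $f$, let $U$ be the union of the blocks of level $\log_2s$ that contain a node of $f$. Define
$$z(f):=\|(f-f^*)1_U\|,\qquad\beta(f):=\|(f-f^*)1_{U^c}\|^2,\qquad n(f):=\min\Big\{\frac\kappa3,\frac{\kappa+1-K(f)}2\Big\}.$$

**Lemma 5.1.** *Let Assumptions 1 and 3 hold.*

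*(a) Uniformly over $f$ with at most $N$ kinks, $\beta(f)\ge\{1-o(1)\}BT/\{K(f)+q\}^4$.*

*(b) Fix $C<\infty$. W.p.a.1, uniformly over admissible $(\kappa,\lambda)$ and $f\in\mathcal S_\kappa$ with $A(f)\le CE$,*
$$\langle u,f-f^*\rangle\le\sqrt{2n(f)L}\;z(f)+o(E).$$

For $0<\gamma\le x$, let $\Phi_x(\gamma):=\min\{8x/3,\,4(x-\gamma)\}-\gamma^{-4}$. This function is strongly concave, uniformly over bounded $x$, and its maximizer is $\gamma(x)$.

**Lemma 5.2.** *Let Assumptions 1 and 3 hold. Uniformly over admissible $(\kappa,\lambda)$, we have $G(\widehat f)/E\ge\Phi_x(\gamma(x))-o_p(1)$.*

These lemmas are proved in Appendices B and C.

*Proof of Proposition 5.2.* For $\kappa\gtrsim\kappa_*$ and $\lambda\le T^{\bar a}$, we have
$$T/\kappa^4\lesssim E,\qquad d^3/T^2\le\lambda/(\kappa T^2)+\lambda^{3/4}/T^2=o(N).\tag{5.3}$$
Admissible pairs also satisfy $v\asymp E$. By (3.1) and Lemmas 4.1 and 4.2, w.p.a.1 we have $A(\widehat f)\lesssim E$ for all of them.

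Let $\widehat\gamma=\{K(\widehat f)-1\}/\kappa_*\le x$. Lemma 5.1(a) shows that $\widehat\gamma$ is bounded away from zero and that $\beta(\widehat f)/E\ge\widehat\gamma^{-4}-o(1)$. Also, $2n(\widehat f)L/E=\min\{8x/3,4(x-\widehat\gamma)\}$. Since $A\ge z^2+\beta$, Lemma 5.1(b) gives
$$\frac{G(\widehat f)}E\le\Phi_x(\widehat\gamma)-\frac{\big\{z(\widehat f)-(2n(\widehat f)L)^{1/2}\big\}^2}E-\Big\{\frac{\beta(\widehat f)}E-\widehat\gamma^{-4}\Big\}+o(1).$$
Compare this with Lemma 5.2. Both subtracted terms must be $o_p(1)$, and so must $\Phi_x(\gamma(x))-\Phi_x(\widehat\gamma)$. Strong concavity yields $\widehat\gamma=\gamma(x)+o_p(1)$. Because $\gamma(x)\ge x/3$,
$$\frac{\|\widehat f-f^*\|^2}E=\frac{\beta(\widehat f)+z(\widehat f)^2}E=\gamma(x)^{-4}+4\{x-\gamma(x)\}+o_p(1)=H(x)+o_p(1).$$
This proves (i).

For (ii), the choice $\kappa=\lceil\kappa_*\rceil$ gives the upper bound. For the lower bound, let $x_1$ be a large constant and consider three ranges.

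- If $\kappa\le\kappa_*$, Lemma 5.1(a) gives $\|\widehat f-f^*\|^2\ge\{1-o(1)\}E$.
- If $\kappa_*\le\kappa\le x_1\kappa_*$, use (i) and $H\ge1$.
- If $\kappa\ge x_1\kappa_*$, then $v(\kappa,\lambda)\ge v(x_1\kappa_*,\lambda)=\{3+o(1)\}x_1E$. Lemma 4.2 and (5.3) provide $g\in\mathcal S_{\lfloor\kappa/2\rfloor}$ with $A(g)\le CE$, where $C$ does not depend on $x_1$. For large $x_1$, Lemma 4.3 gives $\|\widehat f-f^*\|^2\ge c_0v\ge E$ throughout this range. $\square$

## 6 Conclusions

Under Gaussian errors, we have found how far the consistency result for the sparse HP filter can be strengthened. Over trends whose slope has bounded variation, the filter is rate optimal exactly in the region (5.2). On a smooth non-affine trend, any ridge below $T^{12/5-\epsilon}$ leaves a logarithmic loss, whose constant we have determined and which no choice of $\kappa$ removes.

Proposition 5.2 does not cover trends that are exactly piecewise linear with few kinks, where the ranking of the two filters may differ. We also leave open whether cross-validation over a much wider grid for $\lambda$ finds the optimal region.

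## Appendices

### A. Proof of Lemma 4.1

For $k>T$, we have $Z(k,\lambda)=Z(T,\lambda)$ and $v(T,\lambda)\le v(k,\lambda)\le2v(T,\lambda)$. So assume $k\le T$, and put
$$b=\min\{w,(Tw^3/k)^{1/4}\}\ge1,\qquad M=k(b/w)^3.$$
If $kw\le T$, then $b=w$ and $M=k$. Otherwise $Mb=T$. In both cases $Mb\le T$ and $v\asymp M\log\{eT/(Mb)\}$.

*Upper bound.* If $M<1$, reduce $\lambda$ until $w^3=kT^3$. This can only increase $Z$, and it gives $M=1$ and $v\le1$. We may therefore assume $M\ge1$.

Let $h\in\mathcal S_k$ with $\|h\|_\lambda\le1$. Since $\|Dh\|\le4\|h\|$, we have $\|Dh\|_1\le4\sqrt k\,w^{-3/2}=4\sqrt M\,b^{-3/2}$. Let $j_0=\lfloor\log_2b\rfloor$. For $1\le j\le j_0$, put
$$M_j=M(2^j/b)^3,\qquad\tau_j^2=2\log\{2T/(2^jM_j)\}.$$
By (3.5) and Cauchy–Schwarz, level $j$ contributes to $\langle u,h\rangle$ at most
$$4\tau_j\sqrt{M_j}+\Big\{\sum_I(\|Q_Iu\|-\tau_j)_+^2\Big\}^{1/2}.$$
There are at most $2T/2^j$ summands, each with mean at most $2e^{-\tau_j^2/2}$. The display therefore has mean $O(\tau_j\sqrt{M_j})$. Since $M_j$ decays geometrically as $j$ decreases, the sum over $j\le j_0$ is $O(\sqrt v)$.

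It remains to bound $\langle u,\Pi_{j_0}h\rangle$. If $kw>T$, then $\Pi_{j_0}$ has rank $O(M)$. If $kw\le T$, the kinks of $h$ occupy at most $k$ blocks of level $j_0$, which can be chosen in at most $\{4eT/(kw)\}^k$ ways. Now $Q_Ih=0$ unless $I$ contains a kink. Each choice thus confines $\Pi_{j_0}h$ to a subspace of dimension at most
$$2+2\sum_{j>j_0}\min\{k,2T/2^j\}\lesssim v.$$
In both cases (3.4) bounds the expected supremum by $O(\sqrt v)$. Finally, $Z$ is 1-Lipschitz in $u$, so $\mathbb EZ^2\le(\mathbb EZ)^2+1$.

*Lower bound.* For integers $1\le m\le r$, average $m$ consecutive shifts of the hat $(1-|t|/r)_+$. The result has $3m$ kinks, and these and its support lie in a window of $3r$ dates. Its entries sum to $r$, so its squared norm is at least $r/3$. Its squared second differences sum to $6/(r^2m)$. After normalization we obtain $\psi$ with
$$\|\psi\|=1,\qquad\|D\psi\|^2\le18/(r^3m).\tag{A.1}$$

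Suppose that $v\ge q^2/4$, so that $M\ge6$. Take $r=\lceil b\rceil$ and $m=\lfloor k/M\rfloor$. Then $1\le m\le r$ and $r^3m\ge w^3/2$. The sample has room for $p=\lfloor M/6\rfloor$ groups of $J=\lfloor T/(Mb)\rfloor$ disjoint windows.

In each group, choose the translate of $\psi$ and the sign that maximize the inner product with $u$. Let $h$ be the sum of these vectors divided by $\sqrt p$. Then $h\in\mathcal S_k$, $\|h\|_\lambda^2\le37$, and
$$\mathbb E\langle u,h\rangle\gtrsim\sqrt{p\log(eJ)}\asymp\sqrt v.$$

*Uniformity.* By concentration, $Z^2\asymp v$ fails with probability at most $2e^{-cq^2}$ for each pair with $v\ge q^2/4$. There are $O(Tq)$ such pairs for which $1+\lambda$ is a power of two. Take a union bound over them. Between consecutive grid points, $Z$ is monotone in $\lambda$ and $v$ changes by a factor of at most $2^{1/4}$. $\square$

### B. Proof of Lemma 5.1

**Part (a).** We have $|U|\le(N+2)s\lesssim T/q$. Each maximal run of dates in $U^c$ lies in a long segment, and different runs lie in different segments. Cut the runs at the multiples of $\lceil T/q\rceil$. This leaves at most $K(f)+q$ intervals $I$, on each of which $f$ is affine.

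Let $\alpha_I$ be the minimum of $|F''|$ on $[\min I/T,\max I/T]$. By (3.3) and Hölder's inequality,
$$\beta(f)\ge\frac{\sum_I\alpha_I^2(|I|-2)_+^5}{720\,T^4}\ge\frac{\big\{\sum_I\alpha_I^{2/5}(|I|-2)_+\big\}^5}{720\,T^4\{K(f)+q\}^4}.$$
There are $o(T)$ intervals, each has length $o(T)$, and they omit $o(T)$ dates. By uniform continuity of $F''$, the last sum is $T\{\int|F''|^{2/5}+o(1)\}$. This proves (a).

**Part (b).** Write $\Delta=f-f^*$. We use (3.4) with $x=N$, so that union bounds over polynomially many cases are harmless.

*Step 1: dates outside $U$.* The set $U$ consists of at most $N+2$ out of $O(Nq)$ blocks, so it takes $\exp\{O(N\log q)\}$ values. Given $U$, the vector $\Delta1_{U^c}$ lies in the span of $f^*1_{U^c}$ and the affine functions on each run. This span has dimension $O(N)$. By (3.4),
$$\langle u,\Delta1_{U^c}\rangle\lesssim\sqrt{EN\log q}=o(E).$$

*Step 2: fine scales.* Let $b$ be the largest power of two not exceeding $\max\{1,w/q\}$, and let $\Pi=\Pi_{\log_2b}$. Since $b\le s$, the set $U$ is a union of blocks of this level.

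The bound $A(f)\le CE$ and the inequality $\|Df\|\le4\|\Delta\|+\|Df^*\|$ give $w^3\|Df\|^2\lesssim E$. As $w\le T^{4/5}$,
$$\|D\Delta\|_1\lesssim\sqrt{NE}\,w^{-3/2}+T^{-1}\lesssim\sqrt{NE}\,w^{-3/2}.$$
If $b>1$, then (3.6) shows that $\langle u,(\Pi_0-\Pi)(\Delta1_U)\rangle=o(E)$. If $b=1$, this term is zero. It remains to bound $\langle u,\Pi(\Delta1_U)\rangle$.

*Step 3: expansion in hats.* By a fixed rule, split each segment longer than $3T^{4/5}$ into pieces with lengths in $[T^{4/5},3T^{4/5}]$. This gives nodes $t_1<\dots<t_p$ with $p\le3N$, and every added node adjoins only long segments. Set $t_0=t_1$ and $t_{p+1}=t_p$.

Let $h$ interpolate $\Delta$ linearly at these nodes, and let $e=\Delta-h$. The vector $e$ is the interpolation error of $f^*$. It depends only on the nodes, and $\|e\|_\infty\lesssim T^{-2/5}$. Hence $\|h\|^2\lesssim E$ and $\|e1_U\|^2\lesssim N/q$.

Let $\phi_i$ be the hat with nodes $t_{i-1},t_i,t_{i+1}$, scaled to unit norm, and let $r_i=\max\{t_i-t_{i-1},t_{i+1}-t_i\}$. The hat of height one has squared norm of order $r_i$. Write $h=\sum_ic_i\phi_i$. On a closed segment of length $r$, an affine sequence with end values $\alpha,\alpha'$ has sum of squares at least $r(\alpha^2+\alpha'^2)/6$. Therefore $\sum_ic_i^2\lesssim\|h\|^2\lesssim E$.

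*Step 4: rounding the hats.* Let $\rho_i$ be the smallest power of two that is at least $\max\{r_i,b\}$. The *record* of hat $i$ is the triple
$$\big(\lfloor qt_{i-1}/\rho_i\rfloor,\ \lfloor qt_i/\rho_i\rfloor,\ \lfloor qt_{i+1}/\rho_i\rfloor\big).$$
The *code* consists of $b$, $U$, $p$, all the $\rho_i$ and all the records. For each code, fix one kink set that produces it, and let $\phi_i'$ be the hats of that set. Call hat $i$ *wide* if $\rho_i>b$, and *narrow* otherwise.

We claim that $\|\phi_i-\phi_i'\|^2\lesssim1/q$ for wide hats. Corresponding nodes differ by less than $\rho_i/q$, so the hats coincide if $\rho_i\le q$. Otherwise consider the two hats of height one. Their superlevel sets are intervals whose endpoints differ by at most $\rho_i/q$. Their $\ell_1$ distance, and hence their squared Euclidean distance, is thus $O(\rho_i/q)$. Both have squared norm of order $\rho_i$, which proves the claim.

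Form $h'$ from $h$ by replacing $\phi_i$ with $\phi_i'$ for every wide $i$. At any date, at most four of the differences $\phi_i-\phi'_i$ are nonzero. Consequently,
$$\|(\Delta-h')1_U\|^2\lesssim E/q.\tag{B.1}$$
The vector $\Pi\{(\Delta-h')1_U\}$ lies in a subspace of dimension $O(N)$ that is determined by $b$ and the kink set of $f$. There are $\exp\{O(Nq)\}$ such subspaces. By (3.4) and (B.1), its inner product with $u$ is $O(\sqrt{NE})=o(E)$.

The remaining vector $\Pi(h'1_U)$ lies in a subspace of dimension $O(N)$ that is determined by the code alone. Each wide hat contributes the single vector $\Pi(\phi_i'1_U)$. Each narrow hat contributes the affine functions on $O(1)$ blocks of length $b$, which its record identifies.

*Step 5: counting codes.* Order the hats lexicographically by $(\rho_i,i)$. Call hat $i$ an *anchor* if it comes first among the hats $j$ with $|j-i|\le2$. The indices of distinct anchors differ by at least three.

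Let $m$ be the number of anchors with $\rho_i\le s$. Apart from at most two at the ends of the sample, each uses three kinks and two short segments of $f$, and no two of them share any of these. Since $f$ has at most $\kappa+1-K(f)$ short segments,
$$m\le n(f)+2.\tag{B.2}$$

We now count the codes with given $b$ and $m$.

1. There are $\exp\{O(N\log q)\}$ choices for $U$, $p$ and the $\rho_i$. These determine the order and the anchors.
2. For each anchor with $\rho_i>s$, specify the block of length $s$ containing $t_i$. This is a nondecreasing sequence of at most $3N$ terms with $O(Nq)$ possible values, so there are $\exp\{O(N\log q)\}$ choices.
3. For each of the other $m$ anchors, specify the block of length $b$ containing $t_i$. The number of choices is at most $\binom{\lceil T/b\rceil+m}m\le\{T/(Nb)\}^me^{O(N)}$.
4. Specify the records in the order above. An anchor has a node already located to within $\rho_i$. So does any other hat, because it shares a node with an earlier hat $j$, and $\rho_j\le\rho_i$. Each record therefore has $O(q^3)$ possible values.

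Since $\log\{T/(Nb)\}\le L+\log(2q)$, the number of codes is at most $\exp\{mL+O(N\log q)\}$.

*Step 6: conclusion.* By (3.4), w.p.a.1, for all $b$ and $m$,
$$\langle u,\Pi(h'1_U)\rangle\le\big\{\sqrt{2mL}+O(\sqrt{N\log q})\big\}\|h'1_U\|.$$
By (B.1) and (B.2), the right side is at most $\sqrt{2n(f)L}\,z(f)+o(E)$. Adding the terms from Steps 1, 2 and 4 proves (b). $\square$

### C. Proof of Lemma 5.2

We construct a feasible trend with a large value of $G$. Put
$$K=\lfloor\gamma(x)\kappa_*\rfloor,\qquad n=\min\{K-1,\lfloor(\kappa-K)/2\rfloor\}.$$
Since $\gamma(x)\ge x/3$, we have $n=(\kappa-K)/2+O(1)$. Fix a small $\eta>0$. Let $\pi$ be the density on $[0,1]$ proportional to $|F''|^{2/5}+\eta$, and let $\xi_i$ be its $i/K$ quantile. The windows $W_i=\{t:|t-T\xi_i|\le s\}$, for $1\le i<K$, are disjoint because $s=o(T/K)$.

*The spikes.* Let $r=\lceil qw\rceil$. Place $J=\lfloor s/(3r)\rfloor$ disjoint unit-norm hats of half-width $r$ in each window. Then $\log J=L-O(\log q)$, and $J$ exceeds a positive power of $T$. For $i\le n$, let $\psi_i$ be the hat in $W_i$ having the largest inner product with $u$.

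For large $J$, the maximum of $J$ independent standard normals falls below $(1-\eta)\sqrt{2\log J}$ with probability at most $\exp(-J^\eta)$. A union bound over the integers $(K,r,i)$ shows that, w.p.a.1 and for all admissible pairs,
$$\langle u,\psi_i\rangle\ge(1-2\eta)\sqrt{2L}\qquad(1\le i\le n).$$

*The trend.* Let $t_i$ be the center of $\psi_i$ for $1\le i\le n$, and the date nearest to $T\xi_i$ for the other $i\in\{0,\dots,K\}$. Let $g$ be piecewise linear with these nodes and with values
$$g_{t_i}=F(t_i/T)-\frac{F''(\xi_i)}{12K^2\pi(\xi_i)^2}.$$
We have $(t_{i+1}-t_i)/T=\{1+o(1)\}/\{K\pi(\xi_i)\}$. At relative position $\vartheta\in[0,1]$ in that segment, Taylor's formula gives
$$f^*_t-g_t=\frac{F''(\xi_i)}{2K^2\pi(\xi_i)^2}\Big(\vartheta^2-\vartheta+\frac16\Big)+o(K^{-2}),$$
uniformly over all possible nodes. Since $\int_0^1(\vartheta^2-\vartheta+1/6)^2\,d\vartheta=1/180$,
$$\|g-f^*\|^2=\frac T{720K^4}\Big\{\int\frac{(F'')^2}{\pi^4}+o(1)\Big\}\le\frac{B_\eta T}{K^4}+o(E),$$
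where $B_\eta:=(\int|F''|^{2/5}+\eta)^5/720$. Each kink of $g$ has size $O(1/(KT))$.

*The criterion.* Let $f=g+\sqrt{2L}\sum_{i\le n}\psi_i$. Each spike is centered at a node of $g$, so $f$ has at most $K-1+2n\le\kappa$ kinks. Three terms in $G(f)$ are negligible.

- By (A.1) and (5.3), $\lambda\|Df\|^2\lesssim\lambda/(KT^2)+nL/q^3=o(E)$.
- The inner product of $g-f^*$ with $f-g$ is $O(n\sqrt{Lr}\,K^{-2})$. This is $o(E)$ because $r\lesssim qT^{\bar a/3}$.
- Apply (3.6) with $2^j\asymp T^{4/5}$, for which $\|\Pi_ju\|\lesssim\sqrt N$ w.p.a.1. Since $\|D(g-f^*)\|_1\lesssim1/T$, we get $|\langle u,g-f^*\rangle|\lesssim\sqrt{NE}+N\sqrt q=o(E)$.

Therefore, w.p.a.1 and uniformly over admissible pairs,
$$G(\widehat f)\ge G(f)\ge(1-4\eta)\,2nL-B_\eta T/K^4-o(E).$$
Here $2nL/E=4\{x-\gamma(x)\}+o(1)$ and $BT/(K^4E)=\gamma(x)^{-4}+o(1)$. Letting $\eta\downarrow0$ completes the proof. $\square$
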